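# Symmetry reduction at every level of the RLT-type hierarchy for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Klerk, E.-Nagy, Sotirov and Truetsch reduced the level two RLT relaxation of the quadratic assignment problem (QAP) with semidefinite constraints, assuming that both data matrices have transitive automorphism groups. We give a reduction for every level, for moment constraints of every order, and for arbitrary groups of automorphisms. The reduced program has no equality constraints and is strictly feasible, and its number of variables is the dimension of the invariant feasible set. It omits all semidefinite blocks on which a transposition acts nontrivially, which we prove to be redundant.

As an application, we find the level two bound for minimum $k$-section of the triangular graph $T(q)$ in closed form when $4\le k\le cq$, for an absolute constant $c>0$. If $k\to\infty$ and $k=o(q)$, this bound misses the optimum by a constant factor, whereas a degree four program of bounded size is asymptotically exact. Separate counting arguments settle two partition problems on the Higman–Sims graph and improve the bound for a third.

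**Keywords:** reformulation-linearization technique, quadratic assignment problem, semidefinite programming, symmetry reduction, graph partitioning.

**AMS subject classification:** 90C22, 90C27

## 1 Introduction

The *reformulation-linearization technique* (RLT) of Sherali and Adams [21] multiplies the constraints of a 0-1 program by monomials and then treats each monomial as a new variable. For the QAP of order $n$, level $t$ involves on the order of $n^{2t+2}$ variables, so that level two is already expensive [1]. Adding linear matrix inequalities (LMIs) raises the cost further.

Symmetry in the data can offset this cost. The doubly nonnegative relaxation [22, 18] is level one with an LMI. De Klerk and Sotirov [14] reduced it by group symmetry, Brosch and De Klerk [2] by Jordan algebras, and Hu, Sotirov and Wolkowicz [12] combined symmetry with facial reduction. Ostrowski [17] treated linear RLT relaxations, and Riener et al. [20] general invariant moment relaxations.

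Our starting point is Theorem 21 of De Klerk, E.-Nagy, Sotirov and Truetsch [13], which concerns level two with LMIs. If the automorphism groups of both data matrices are transitive, it gives a program with one variable for each pair of orbits on ordered triples, several families of equations, and one LMI. Theorem 6 below improves on it in three respects.

1. It applies to every level and to LMIs of every order, and neither group has to be transitive.
2. It eliminates all equations and restores strict feasibility.
3. It discards every block of the LMIs on which a transposition acts nontrivially.

The gain is visible in the setting of [13] itself. For 4-section of the Higman–Sims graph, 168 variables and blocks of order up to 9 become two variables and blocks of order at most 2. For bisection, all variables indexed by triples disappear.

Averaging and block-diagonalization are standard [8], and Fourier analysis on the symmetric group has been applied to the QAP before [16]. The third point is not a consequence of these tools. Its level one case, for interchangeable facilities, is due to Hou, Nguyen and Toh [11, Proposition 4.8], who recognize the blocks as graph Laplacians. We reach all levels and orders by an induction that exchanges one degree of the squared polynomial for two more fixed assignments.

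### Scope and organization

Section 2 defines the relaxations, and Section 3 collects the representation theory. The main theorem is proved in Section 4 and specialized to graph partitioning in Section 5. Section 6 treats the triangular graphs and the Higman–Sims graph. We do not revisit the standard quadratic program, which is also studied in [13].

## 2 RLT cuts of arbitrary degree for the quadratic assignment problem

Let $A=(a_{ik})$ and $B=(b_{jl})$ be real $n\times n$ matrices. For $\pi\in\mathcal S_n$, put $x_{ij}(\pi)=1$ if $\pi(i)=j$, and $x_{ij}(\pi)=0$ otherwise. The QAP asks for the minimum over $\mathcal S_n$ of
$$F=\sum_{i,j,k,l}a_{ik}b_{jl}x_{ij}x_{kl}.$$

A *partial assignment* is a set $I$ of pairs $(i,j)$ with distinct rows $i$ and distinct columns $j$. The other rows and columns are *free*. Write $x_I=\prod_{(i,j)\in I}x_{ij}$.

Fix $2\le D\le n$ and introduce a variable $X_I$ for each partial assignment with $|I|\le D$. The RLT equations are
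$$X_\emptyset=1,\qquad \sum_{j'\text{ free}}X_{I\cup\{(i,j')\}}=X_I=\sum_{i'\text{ free}}X_{I\cup\{(i',j)\}}\qquad(|I|<D,\ i,j\text{ free}).\tag{1}$$

The linearization operator $L$ is the linear map on polynomials of degree at most $D$ defined as follows. It sends a monomial to $X_I$ if its set of variables is indexed by a partial assignment $I$, and to $0$ otherwise. For $0\le s\le D/2$ we consider
$$\begin{aligned}\min\ \ &L(F)\\ \text{s.t. }\ &X\text{ satisfies (1)},\\ &L(x_Ip^2)\ge0\qquad(0\le d\le s,\ \ |I|=D-2d,\ \ \deg p\le d).\end{aligned}\tag{$QAP_{D,s}$}$$
The constraints with $d=0$ make all $X_I$ nonnegative. For $d\ge1$, each $I$ contributes one LMI.

### 2.1 Related semidefinite relaxations

Problem $(QAP_{t+1,0})$ is the level $t$ RLT relaxation, and $(QAP_{t+1,1})$ adds the LMIs of [13]. Problem $(QAP_{2s,s})$ includes Lasserre's moment matrix of order $s$. Fixed assignments and moment matrices are combined here as in the code bounds of [9].

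Let us verify that $(QAP_{3,1})$ is the problem $(QAP_{SDP+RLT-2})$ of [13]. Its variables are doubly nonnegative matrices $Z^{[a]}$, indexed by pairs $a=(i,j)$, that form a fully symmetric tensor. Their sum over any row or column of indices $a$ is one matrix $Y$, which is feasible for the relaxation of [18].

Given $L$, take $Z^{[a]}_{bc}=L(x_ax_bx_c)$ and $Y_{bc}=L(x_bx_c)$. Conversely, $Y$ vanishes on conflicting pairs. By nonnegativity and symmetry, $Z$ vanishes on triples that contain a conflict. Summing over the row of $a$ then gives $Z^{[a]}_{ab}=Y_{ab}$, so $Z$ defines variables $X_I$. The equations (1) with $|I|=2$ are the sum conditions on $Z$, and the others follow from [13, Theorem 4]. The LMIs agree, since a constant term in $p$ may be replaced by a multiple of $\sum_jx_{1j}$.

## 3 Background on representations and block-diagonalization

Let $\mathcal R_d$ be the space of functions on $\mathcal S_n$ given by polynomials of degree at most $d$ in the $x_{ij}$. For a partition $\lambda$ of $n$, let $\rho_\lambda$ be the corresponding irreducible representation, in real orthogonal form. Let $P_\pi$ be the permutation matrix with $P_\pi e_i=e_{\pi(i)}$. We use three known results.

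**Theorem 1** ([7, Theorem 7]). *The matrix entries of the $\rho_\lambda$ with $\lambda_1\ge n-d$ form a basis of $\mathcal R_d$.*

**Theorem 2** (Jones and Martin; see [10, Theorems 1.11 and 3.6]). *The algebra of operators on $(\mathbb R^n)^{\otimes D}$ that commute with all $P_\pi^{\otimes D}$ is generated by the permutations of the factors, the all-ones matrix acting on the first factor, and the projection onto the basis tensors whose first two indices agree.*

**Theorem 3** (see [8]). *Let a finite group act on a finite-dimensional complex space $V$, preserving a Hermitian form $Q$. For each irreducible constituent $\sigma$, choose a nonzero vector $v$ of $\sigma$ and a basis $\psi_1,\dots,\psi_r$ of the equivariant maps $\sigma\to V$. Then the vectors $p_a=\psi_a(v)$ are linearly independent, and $Q\succeq0$ if and only if $(Q(p_a,p_b))_{a,b=1}^r\succeq0$ for every $\sigma$.*

We call $p_1,\dots,p_r$ a *representative set* for $\sigma$. Its size is the multiplicity of $\sigma$ in $V$.

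The next lemma lets us use under $L$ any identity of degree at most $D$ that holds on $\mathcal S_n$. It also follows from Rhoades [19], but the proof from Theorem 2 is short.

**Lemma 4.** *A vector $X$ satisfies (1) if and only if $X_I=L(x_I)$ for a linear functional $L$ on $\mathcal R_D$ with $L(1)=1$.*

*Proof.* Sufficiency is clear. For necessity, define an operator $M$ on $(\mathbb R^n)^{\otimes D}$ whose entry in position $(\mathbf j,\mathbf i)$ is the linearization of $x_{i_1j_1}\cdots x_{i_Dj_D}$.

This operator commutes with the permutations of the factors. An entry vanishes if exactly one of the equalities $i_1=i_2$ and $j_1=j_2$ holds, so $M$ commutes with the projection in Theorem 2. By (1), summing an entry over $i_1$, or over $j_1$, deletes the factor $x_{i_1j_1}$. Hence $M$ also commutes with the all-ones matrix on the first factor.

The double commutant theorem gives $M=\sum_\pi c_\pi P_\pi^{\otimes D}$. Repeating indices if necessary, we get $X_I=\sum_\pi c_\pi x_I(\pi)$ for $1\le|I|\le D$. Equation (1) with $I=\emptyset$ then gives $\sum_\pi c_\pi=1$. ∎

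## 4 Symmetry reduction of $(QAP_{D,s})$

The group $\mathcal S_n\times\mathcal S_n$ acts on $\mathcal R_d$ by $x_{ij}\mapsto x_{g(i)h(j)}$. For a subgroup $\mathcal G\times\mathcal H$, let $\mathcal G_I$ and $\mathcal H_I$ be the pointwise stabilizers of the rows and of the columns of $I$.

Let $\Omega(I)$ be the set of permutations that extend $I$, and let $\mathcal R_d(I)$ be the restriction of $\mathcal R_d$ to $\Omega(I)$. For $|I|=D-2d$, Lemma 4 shows that
$$Q_I(p,p')=L(x_Ipp')$$
is a well-defined form on $\mathcal R_d(I)$. The inequalities of $(QAP_{D,s})$ say that these forms are positive semidefinite.

**Lemma 5.** *Let $\mathcal K=\mathcal K_1\times\mathcal K_2$, where both factors are generated by transpositions, and let $L$ be $\mathcal K$-invariant. Put $\mathcal K_I=(\mathcal K_1)_I\times(\mathcal K_2)_I$. Suppose that, for all $d\le s$ and $|I|=D-2d$, the form $Q_I$ is nonnegative on the $\mathcal K_I$-invariant elements of $\mathcal R_d(I)$. Then each of these forms is nonnegative on all of $\mathcal R_d(I)$.*

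*Proof.* We use induction on $d$. For $d=0$ every element is invariant, so let $d\ge1$.

Each $\mathcal K_i$ is the product of the symmetric groups on its orbits. Therefore $\mathcal K_I$ is generated by the set $T$ of its row transpositions and column transpositions. Consider the operator
$$\Delta=\sum_{\tau\in T}(1-\tau)$$
on $\mathcal R_d(I)$. It is positive semidefinite for the standard inner product, and its kernel consists of the $\mathcal K_I$-invariant functions. Each $\tau$ is an involution that preserves $Q_I$, so $\Delta$ is also self-adjoint for $Q_I$. Its eigenspaces are thus $Q_I$-orthogonal.

It suffices to treat an eigenvector $p$ with eigenvalue $\vartheta>0$. For such $p$,
$$\vartheta\,Q_I(p,p)=Q_I(p,\Delta p)=\frac12\sum_{\tau\in T}L\big(x_I(p-\tau p)^2\big).\tag{2}$$

Suppose that $\tau$ exchanges the free columns $j$ and $j'$. The sets $\Omega(I')$, where $I'=I\cup\{(i,j),(i',j')\}$ and $i\ne i'$ are free rows, partition $\Omega(I)$. In $p-\tau p$, all monomials that avoid both columns cancel. Every remaining monomial contains a variable that is constant on $\Omega(I')$. Hence the restriction $p_{I'}$ of $p-\tau p$ to $\Omega(I')$ belongs to $\mathcal R_{d-1}(I')$, and
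$$x_I(p-\tau p)^2=\sum_{I'}x_{I'}\,p_{I'}^2\qquad\text{on }\mathcal S_n.$$
Since $|I'|=D-2(d-1)$, the induction hypothesis shows that $L$ is nonnegative on each summand. The same argument applies to row transpositions. So the right-hand side of (2) is nonnegative. ∎

Now fix subgroups $\mathcal G\le\mathrm{Aut}(A)$ and $\mathcal H\le\mathrm{Aut}(B)$.

**The variables.** Let $\Lambda$ be the set of partitions of $n$ with $n-D\le\lambda_1<n$. Let the columns of $U_\lambda$ and $W_\lambda$ be bases of the vectors of $\rho_\lambda$ fixed by $\mathcal G$ and by $\mathcal H$, respectively. Denote the dimensions of these spaces by $g_\lambda$ and $h_\lambda$. For $C=(C_\lambda)_{\lambda\in\Lambda}$ with $C_\lambda\in\mathbb R^{h_\lambda\times g_\lambda}$, put
$$\varphi_C(\pi)=1+\sum_{\lambda\in\Lambda}\langle C_\lambda,W_\lambda^{\mathsf T}\rho_\lambda(\pi)U_\lambda\rangle,\qquad L_C(p)=\frac1{n!}\sum_\pi\varphi_C(\pi)p(\pi).$$

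The sum over $\mathcal S_n$ need not be formed. Choose $\pi_I\in\Omega(I)$, and let $E_{\lambda,I}$ be the orthogonal projection onto the vectors of $\rho_\lambda$ fixed by all permutations of the free rows. Averaging $\rho_\lambda$ over the coset $\Omega(I)$ gives
$$L_C(x_I)=\frac{(n-|I|)!}{n!}\Big(1+\sum_{\lambda\in\Lambda}\langle C_\lambda,W_\lambda^{\mathsf T}\rho_\lambda(\pi_I)E_{\lambda,I}U_\lambda\rangle\Big).$$

**The blocks.** Call an irreducible complex representation of a permutation group *essential* if every transposition in the group acts trivially in it. Let $|I|=D-2d$, and let $\alpha$ and $\beta$ be essential representations of $\mathcal G_I$ and $\mathcal H_I$. Take a representative set $p_1,\dots,p_r$ for $\alpha\otimes\beta$ in $\mathcal R_d(I)\otimes\mathbb C$, and put
$$M_{I,\alpha,\beta}(C)=\big(L_C(x_I\,\overline{p_a}\,p_b)\big)_{a,b=1}^r .$$
Blocks with $r=0$ are omitted.

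We can now state the main result.

**Theorem 6.** *Let $A,B$ be real $n\times n$ matrices, let $\mathcal G\le\mathrm{Aut}(A)$ and $\mathcal H\le\mathrm{Aut}(B)$, and let $2\le D\le n$ and $0\le s\le D/2$. The optimal value of $(QAP_{D,s})$ equals*
$$\min_C\ \{L_C(F)\ :\ M_{I,\alpha,\beta}(C)\succeq0\text{ for all }I,\alpha,\beta\}.\tag{3}$$
*Here $I$ runs over representatives of the $\mathcal G\times\mathcal H$-orbits of partial assignments of sizes $D,D-2,\dots,D-2s$, and $\alpha,\beta$ run over the essential representations only. Moreover:*

*(i) Program (3) has $N=\sum_{\lambda\in\Lambda}g_\lambda h_\lambda$ variables, and all its blocks are positive definite at $C=0$.*

*(ii) The invariant feasible points of $(QAP_{D,s})$ form a convex set of dimension exactly $N$, so no affine parametrization of this set uses fewer variables.*

*(iii) For $|I|=D-2d$ and $n'=n-|I|$, the block $M_{I,\alpha,\beta}$ has order*
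$$\sum_{\mu\vdash n',\ \mu_1\ge n'-d}[\rho_\mu:\alpha]\,[\rho_\mu:\beta],$$
*where the brackets are multiplicities in the restrictions of $\rho_\mu$ to $\mathcal G_I$ and $\mathcal H_I$.*

*(iv) Let $o_D$ denote the number of orbits on ordered $D$-tuples. Then $N\le o_D(\mathcal G)o_D(\mathcal H)$. For each $d$, the total number of entries in the blocks with $|I|=D-2d$ satisfies the same bound.*

*Proof.* The feasible set of $(QAP_{D,s})$ is compact, convex and invariant under $\mathcal G\times\mathcal H$, and $F$ is invariant. By averaging, some optimal solution is invariant.

By Lemma 4, the solutions of (1) are the functionals $p\mapsto\frac1{n!}\sum_\pi\varphi(\pi)p(\pi)$, where $\varphi\in\mathcal R_D$ has mean one and is uniquely determined. Such a functional is invariant exactly when $\varphi(h\pi g)=\varphi(\pi)$ for all $g\in\mathcal G$ and $h\in\mathcal H$. By Theorem 1 there is a unique expansion
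$$\varphi=1+\sum_{\lambda\in\Lambda}\langle\widehat\varphi_\lambda,\rho_\lambda\rangle.$$
Invariance says that $\mathcal H$ fixes the columns of each $\widehat\varphi_\lambda$ and $\mathcal G$ fixes its rows, that is, $\widehat\varphi_\lambda=W_\lambda C_\lambda U_\lambda^{\mathsf T}$. Hence $C\mapsto L_C$ is an affine bijection from $\mathbb R^N$ onto the invariant solutions of (1).

Apply Lemma 5 to the subgroups generated by the transpositions of $\mathcal G$ and of $\mathcal H$. It shows that $L_C$ is feasible if and only if every $Q_I$ is nonnegative on the $\mathcal K_I$-invariant functions. By invariance, one $I$ from each orbit suffices. The group $\mathcal K_I$ is normal in $\mathcal G_I\times\mathcal H_I$. Its fixed space in $\mathcal R_d(I)\otimes\mathbb C$ is therefore the sum of the isotypic components $\alpha\otimes\beta$ with both factors essential. Theorem 3 now gives (3).

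At $C=0$ the form $Q_I$ is a positive multiple of the standard inner product of functions on $\Omega(I)$. Representative sets are linearly independent, so (i) holds. A neighbourhood of $C=0$ is then feasible, which gives (ii).

The set $\Omega(I)$ consists of the bijections from the free rows to the free columns. Theorem 1, applied to $n'$, shows that $\mathcal R_d(I)\cong\bigoplus_{\mu_1\ge n'-d}\rho_\mu\otimes\rho_\mu$. Restriction to $\mathcal G_I\times\mathcal H_I$ gives (iii).

For (iv), note that products of exactly $d$ variables span $\mathcal R_d(I)$. So this space is a quotient of the permutation module on $([n]\times[n])^d$. The sum of its squared multiplicities is therefore at most the number of orbits of $\mathcal G_I\times\mathcal H_I$ on $([n]\times[n])^{2d}$. Order each representative $I$ and prefix it to these tuples. All the resulting orbits of $\mathcal G\times\mathcal H$ on $([n]\times[n])^D$ are distinct, and there are $o_D(\mathcal G)o_D(\mathcal H)$ such orbits in total. Finally, the blocks with $d=0$ determine $L_C$, which bounds $N$. ∎

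In the setting of [13, Theorem 21] one has $(D,s)=(3,1)$, and both groups are transitive. Apart from nonnegativity constraints, only $I=\{(1,1)\}$ then occurs in (3).

## 5 Symmetry reduction for graph partitioning

Suppose that the columns are divided into classes of sizes $m_1,\dots,m_k$, and that $B$ is invariant under all permutations within classes. Then $F$ is a quadratic polynomial in the variables $f_{uc}=\sum_{j\in\text{class }c}x_{uj}$.

These variables have a hierarchy of their own. A *labeling* $\ell$ assigns classes to some of the rows. Let $n_c(\ell)$ count the rows labeled $c$, and put $f_\ell=\prod_{(u,c)\in\ell}f_{uc}$. Introduce variables $X'_\ell$ for $|\ell|\le D$, with $X'_\emptyset=1$. For $|\ell|<D$, every unlabeled row $u$ and every class $c$, require
$$\sum_{c'}X'_{\ell\cup\{(u,c')\}}=X'_\ell,\qquad\sum_{v\text{ unlabeled}}X'_{\ell\cup\{(v,c)\}}=(m_c-n_c(\ell))X'_\ell.\tag{4}$$
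Let $L'$ be the associated linearization, which uses $f_{uc}^2=f_{uc}$ and $f_{uc}f_{uc'}=0$ for $c\neq c'$. Problem $(GP_{D,s})$ minimizes $L'(F)$ subject to (4) and to $L'(f_\ell p^2)\ge0$ for $d\le s$, $|\ell|=D-2d$ and $\deg p\le d$.

For equal classes at level one, an equivalence of the following kind was shown by Dobre [6].

**Corollary 7.** *For such $B$, the problems $(QAP_{D,s})$ and $(GP_{D,s})$ have the same optimal value.*

*Proof.* Each $f_\ell$ is a sum of monomials $x_I$ with $|I|=|\ell|$. So a feasible $L$ restricts to a feasible $L'$.

Conversely, let $X'$ be feasible. By (4) and nonnegativity, $X'_\ell=0$ whenever some $n_c(\ell)>m_c$. Every other labeling is induced by $\nu_\ell=\prod_c m_c!/(m_c-n_c(\ell))!$ partial assignments $I$. Put $X_I=X'_\ell/\nu_\ell$ for each of them. Adding a row with label $c$ multiplies $\nu_\ell$ by $m_c-n_c(\ell)$, so (4) implies (1). Also $L(f_\ell)=X'_\ell$, and $L$ is invariant under the group $\mathcal K$ of permutations within classes.

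On $\Omega(I)$, the $\mathcal K_I$-average of a monomial in the free rows and columns is a multiple of the corresponding monomial in the $f_{uc}$. Thus each invariant element of $\mathcal R_d(I)$ is a polynomial $p$ of degree at most $d$ in the $f_{uc}$. For it, $L(x_Ip^2)=L'(f_\ell p^2)/\nu_\ell\ge0$. Lemma 5 shows that $L$ is feasible. ∎

In the $k$-section problem, $A$ is the adjacency matrix of a graph $(V,E)$ with $n=km$ vertices, and $B$ is that of $K_{m,\dots,m}$. The number of cut edges is $F/2$, and we scale all bounds accordingly. The *level two bound* is the one given by $(QAP_{3,1})$.

Put $\delta=1/k$. We use fully symmetric arrays $y_{uv}$ and $z_{uvw}$ with $y_{uu}=1$ and $z_{uuv}=y_{uv}$. They stand for the probabilities that the indicated vertices lie in one part. Write $Y=(y_{vw})$, $y_u=Ye_u$ and $Z_u=(z_{uvw})_{v,w}$. Let $\mathbf 1$ and $J$ be the all-ones vector and matrix.

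**Theorem 8.** *Let $k,m\ge3$, and let $\mathcal G$ be any group of automorphisms of the graph. The level two bound is the optimum of $\sum_{uv\in E}(1-y_{uv})$ over the $\mathcal G$-invariant arrays that satisfy*
$$Y\mathbf 1=m\mathbf 1,\qquad Z_u\mathbf 1=m\,y_u,\tag{5}$$
$$0\le z_{uvw}\le y_{uv},\qquad y_{uv}+y_{uw}+y_{vw}\le1+2z_{uvw},\tag{6}$$
*and, for one vertex $u$ in each orbit,*
$$M_u:=Z_u-y_uy_u^{\mathsf T}\succeq0,\qquad M'_u:=(1-\delta)Y-Z_u+\delta\,(y_u\mathbf 1^{\mathsf T}+\mathbf 1y_u^{\mathsf T}-J)\succeq0.\tag{7}$$
*With $\mathcal H=\mathrm{Aut}(B)$, program (3) has $N=\omega_3-\omega_1$ variables, where $\omega_i$ is the number of orbits of $\mathcal G$ on $i$-subsets of $V$.*

*Proof.* By Corollary 7 and averaging, consider a solution of $(GP_{3,1})$ that is invariant under $\mathcal G$ and under permutations of the labels. Put
$$y_{uv}=\sum_cL'(f_{uc}f_{vc}),\qquad z_{uvw}=\sum_cL'(f_{uc}f_{vc}f_{wc}).$$
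The five partitions of $\{u,v,w\}$ have weights $z_{uvw}$, then $y_{uv}-z_{uvw}$ and its two analogues, and $1-y_{uv}-y_{uw}-y_{vw}+2z_{uvw}$. Each weight is shared equally by the labelings that induce the partition. So $(y,z)$ parametrizes the invariant solutions of the first family of equations in (4), and nonnegativity is (6).

The second family says that $\sum_wL'(f_{wc}f_\ell)=mL'(f_\ell)$. For nonempty $\ell$ using only the label $c$, this is (5). If $\ell$ uses $c$ and one other label, it reads $\sum_w(y_{uw}-z_{uvw})=m(1-y_{uv})$, which follows from (5). For unused labels it follows by summing over all labels and using symmetry.

For the LMIs, take $\ell=\{(u,1)\}$ and apply Theorem 3 to the permutations of the labels $2,\dots,k$. The trivial component is spanned by $1$ and the $f_{v1}$, and gives $M_u\succeq0$ by a Schur complement. The other component is represented by the differences $f_{v2}-f_{v3}$. After multiplication by $k$, its matrix has entries
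$$\frac{2(y_{vw}-z_{uvw})}{k-1}-\frac{2(1-y_{uv}-y_{uw}-y_{vw}+2z_{uvw})}{(k-1)(k-2)}=\frac{2k\,(M'_u)_{vw}}{(k-1)(k-2)}.$$

It remains to find $N$. The group $\mathcal H$ has $1,2,3$ orbits on subsets of sizes $1,2,3$. Young's rule gives $h_{(n-1,1)}=0$ and $h_{(n-2,2)}=h_{(n-3,3)}=1$. The permutation module on ordered triples of distinct points contains every $\rho_\lambda$ with $\lambda\in\Lambda$. The shapes $(n)$, $(n-2,2)$ and $(n-3,3)$ occur in it $1$, $3$ and $1$ times, and so account for all five orbits of $\mathcal H$. Hence the other $h_\lambda$ vanish, and $N=g_{(n-2,2)}+g_{(n-3,3)}=\omega_3-\omega_1$. ∎

Even for a graph without automorphisms, this leaves $\binom n3-n$ variables instead of order $n^6$. For two parts, more is true.

**Corollary 9.** *For $k=2$ and $m\ge2$, the level two bound is the optimum of $\frac12\sum_{uv\in E}(1-R_{uv})$ over matrices $R\succeq0$ with unit diagonal and $R\mathbf 1=0$ that satisfy the triangle inequalities of the cut polytope.*

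*Proof.* Use Corollary 7, and put $\sigma_u=f_{u1}-f_{u2}$ and $R_{uv}=L'(\sigma_u\sigma_v)$. After averaging over the exchange of the two labels, all odd moments of $\sigma$ vanish. Then (4) becomes $R\mathbf 1=0$, and nonnegativity gives the triangle inequalities. Finally,
$$L'\big((1\pm\sigma_u)(a_0+a^{\mathsf T}\sigma)^2\big)=(a\pm a_0e_u)^{\mathsf T}R\,(a\pm a_0e_u),$$
so the LMIs are equivalent to $R\succeq0$. ∎

## 6 Examples

### 6.1 Results for the triangular graphs

The vertices of the strongly regular graph $T(q)$ are the edges of $K_q$, two of them being adjacent if they meet. Thus $n=\binom q2$ and $|E|=3\binom q3$. We take $\mathcal G=\mathcal S_q$, and assume throughout that $q\ge6$, that $n=km$, and that $k,m\ge3$.

For fixed $D$, both $o_D(\mathcal G)$ and $o_D(\mathrm{Aut}(B))$ are bounded independently of $q$ and $k$. By Theorem 6(iv), so is the size of (3). At level two there are four variables, and we can solve the program.

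**Theorem 10.** *Let $\theta$ be the positive root of*
$$4(q-2)\theta^2+(q+8)\theta=q-4+\frac{8(m-1)}{q-2}.\tag{8}$$
*The level two bound on the minimum $k$-section of $T(q)$ is at least $(1-\theta)|E|$. There is an absolute constant $c>0$ such that equality holds whenever $4\le k\le cq$.*

*Proof.* We apply Theorem 8. Let $y$ and $y'$ be the values of $y_{uv}$ on adjacent and nonadjacent pairs. Three edges of $K_q$ form a triangle, a star, a path, a two-edge path with a disjoint edge, or a matching. Call the corresponding variables $z_T,z_S,z_P,z_C,z_M$. The objective is $(1-y)|E|$, and (5) becomes
$$\begin{aligned}2(q-2)y+\tbinom{q-2}2y'&=m-1,\\ z_T+(q-3)(z_S+2z_P)+\tbinom{q-3}2z_C&=(m-2)y,\\ 4z_P+4(q-4)z_C+\tbinom{q-4}2z_M&=(m-2)y'.\end{aligned}\tag{9}$$

*The blocks.* Fix $u=12$. By (5), both matrices in (7) annihilate $e_u$ and $\mathbf 1$. For either matrix, let $t_1,\dots,t_9$ be its entries in the positions
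$$(13,13),\ (13,23),\ (13,14),\ (13,24),\ (13,34),\ (13,45),\ (34,34),\ (34,35),\ (34,56).$$
In these positions, $Y$ has entries $1,y,y,y',y,y',1,y,y'$, and $Z_u$ has entries $y,z_T,z_S,z_P,z_P,z_C,y',z_C,z_M$.

Split vectors on the neighbours $1i,2i$ of $u$ into parts that are even or odd under the exchange of $1$ and $2$, and constant or of sum zero in $i$. Split vectors on the nonneighbours into the three eigenspaces of $T(q-2)$. The vectors fixed by the stabilizer of $u$ are spanned by $e_u$, $\mathbf 1$ and the indicator of the neighbours. Outside this space, only the even sum-zero part is coupled to the nonneighbours. The coupling is through the point-pair incidence matrix, whose singular value on sum-zero vectors is $\sqrt{q-4}$. So the matrix is positive semidefinite exactly when the following five blocks are:
$$\Phi_{1}=t_1+t_2+(q-3)(t_3+t_4),\qquad\Phi_{2}=t_1-t_2+(q-3)(t_3-t_4),$$
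$$\Phi_3=t_1-t_2-t_3+t_4,\qquad\Phi_4=t_7-2t_8+t_9,$$
$$\Phi_5=\begin{pmatrix}t_1+t_2-t_3-t_4&\sqrt{2(q-4)}\,(t_5-t_6)\\ \sqrt{2(q-4)}\,(t_5-t_6)&t_7+(q-6)t_8-(q-5)t_9\end{pmatrix}.$$
We write $\Phi_i$ for the blocks of $M_u$ and $\Phi'_i$ for those of $M'_u$.

*The bound.* One has
$$\Phi_1=y+z_T+(q-3)(z_S+z_P)-2(q-2)y^2,\qquad\Phi_3=y-z_T-z_S+z_P.$$
The inequality $\Phi_1+(q-3)\Phi_3\ge0$ reads
$$2(q-2)y^2\le(q-2)y-(q-4)z_T+2(q-3)z_P.$$
By (6), $z_T\ge(3y-1)/2$ and $z_P\le y'$. Substituting these and eliminating $y'$ by (9), we get
$$4(q-2)y^2+(q+8)y\le q-4+\frac{8(m-1)}{q-2}.$$
Hence $y\le\theta$. Equality forces
$$y=\theta,\qquad z_T=\frac{3\theta-1}2,\qquad z_P=y',\qquad z_S=\frac{1-\theta}2+y',\tag{10}$$
with $y',z_C,z_M$ determined by (9).

*Attainment.* If no constant $c$ exists, then (10) is infeasible along a sequence with $k\ge4$ and $k/q\to0$. Pass to a subsequence on which $\delta$ converges. Since $m/q\to\infty$, equations (9) give
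$$y'\sim\delta,\qquad z_C\sim\delta y,\qquad z_M\sim\delta^2.\tag{11}$$
In the limiting expressions below, $y$ and $\delta$ denote their limits. By (8), these satisfy $4\delta=4y^2+y-1$. As $0\le\delta\le1/4$, we have $0.39<y<0.6$. Put
$$\eta=1-2y+\delta=\tfrac14(1-y)(3-4y)>0.$$

Consider (6) first. The constraint $z_P\le y'$ holds with equality. The other bounds on the $z$-variables eventually hold, by (10), (11) and $y-z_S\to\frac14(1-y)(4y-1)>0$. The last inequality of (6) is tight on triangles. On the other four types its slacks tend to
$$2\eta,\qquad\eta,\qquad(1-y)(1-2\delta),\qquad(1-\delta)(1-2\delta),$$
which are positive.

For $M_u$ we have $\Phi_1=\Phi_3=0$ exactly, while $\Phi_2/q\to(1-y)/2$ and $k\Phi_4\to\eta$. After its second row and column are divided by $\sqrt{q/k}$, the block $\Phi_5$ tends to
$$\begin{pmatrix}\frac12(1-y)(4y-1)&\sqrt{2\delta}\,(1-y)\\ \sqrt{2\delta}\,(1-y)&y-\delta\end{pmatrix}.$$
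Its diagonal is positive, and its determinant is $\frac18(1-y)^2(3-4y)>0$.

For $M'_u$, substitution gives the positive limits
$$\Phi'_1/q\to(y-\delta)\eta,\qquad\Phi'_2/q\to(y+\delta)\eta,\qquad\Phi'_3\to(1-\delta)\eta,\qquad\Phi'_4\to(1-2\delta)\eta.$$
Put $w=4y^2+9y+3$. After its second row and column are divided by $\sqrt q$, the block $\Phi'_5$ tends to
$$\begin{pmatrix}(1-\delta)^2-\frac12(1-y)(4y-1)&\sqrt2\,(y-2\delta+\delta^2)\\ \sqrt2\,(y-2\delta+\delta^2)&(1-2\delta)(y-\delta)\end{pmatrix}=\frac\eta4\begin{pmatrix}w+8&\sqrt2\,w\\ \sqrt2\,w&2(1+y)(1+4y)\end{pmatrix}.$$
Its diagonal is positive, and its determinant is
$$\tfrac14\eta^2\,(1+5y-6y^2-8y^3).\tag{12}$$
The cubic is concave on $[0,0.6]$ and positive at both endpoints, so (12) is positive. Thus (10) is eventually feasible, a contradiction. ∎

The proof also shows that neither LMI in (7) can be dropped in general. For $k=4$ and large $q$, a small increase of $\theta$ in (10) violates only $M_u\succeq0$. For $k=3$ the limit is $y\approx0.649$. All the other checks remain valid there, but (12) is negative, so (10) violates only $M'_u\succeq0$.

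We now pass to degree four, which [13, Theorem 21] does not cover. The certificate below is a sum-of-squares form of the classical bound on the number of triangles in a graph with $m$ edges.

**Theorem 11.** *Let $b$ be the bound from $(QAP_{4,2})$ on the minimum $k$-section of $T(q)$, and let $\mathrm{opt}$ be the true minimum. Then*
$$2\binom q3-\frac{q^3}{3\sqrt k}\ \le\ b\ \le\ \mathrm{opt}\ \le\ 2\binom q3+(k-1)\binom{q-1}2.$$

*Proof.* Order the edges of $K_q$ by their smaller endpoint, and cut the list into $k$ intervals of length $m$. The edges with a given smaller endpoint form a star, and these stars contain $\binom q3$ adjacent pairs in total. At most $k-1$ stars are split, which gives the upper bound.

For the lower bound, let $L$ be feasible and fix a class. Let $\xi$ be the symmetric $q\times q$ matrix with zero diagonal in which $\xi_{ij}$ is the variable $f_{uc}$ for $u=ij$ and this class. Then $L(\operatorname{trace}\xi^2)=2m$.

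The function $\xi_{ij}\xi_{i'j'}(1-\xi_{ji'}\xi_{j'i})$ is nonnegative and depends on at most four rows. It is therefore a nonnegative combination of monomials $x_I$ with $|I|\le4$. Summing over the indices gives $L(\operatorname{trace}\xi^4)\le(2m)^2$. Consequently
$$0\le\sum_{i,j}L\Big(\big((\xi^2)_{ij}-\sqrt{2m}\,\xi_{ij}\big)^2\Big)\le8m^2-2\sqrt{2m}\,L(\operatorname{trace}\xi^3),$$
so that $L(\operatorname{trace}\xi^3)\le(2m)^{3/2}$.

Adding over the classes, the sum of $z_{uvw}$ over the triangles of $K_q$ is at most $k(2m)^{3/2}/6\le q^3/(6\sqrt k)$. Every adjacent pair lies in exactly one such triangle. The last inequality of (6), which holds for every feasible $L$, now yields
$$\sum_{uv\in E}y_{uv}\le\binom q3+\frac{q^3}{3\sqrt k}.\qquad∎$$

The level one bound equals the Karisch–Rendl bound [15, 6]. For $m\ge2q$ it is $\frac{q(1-\delta)}{2(q-2)}|E|$, by [5, Theorem 2]. Together with Theorems 10 and 11, this gives Table 1.

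| Bound | Limit of bound divided by the number of edges |
|---|---|
| Level one, $(QAP_{2,1})$ | $1/2$ |
| Level two, $(QAP_{3,1})$, as in [13] | $(9-\sqrt{17})/8\approx0.6096$ |
| Degree four, $(QAP_{4,2})$ | $2/3$ |
| True minimum | $2/3$ |

Table 1: Minimum $k$-section of $T(q)$ as $k\to\infty$ with $k=o(q)$.

For fixed $k\ge4$ and $q\to\infty$, the first two limits are $(1-1/k)/2$ and $\big(9-\sqrt{17+64/k}\big)/8$.

### 6.2 Results for the Higman–Sims graph

We use the following facts from [3]. The graph is triangle-free and 22-regular on 100 vertices. Two nonadjacent vertices have six common neighbours, and three pairwise nonadjacent vertices have two. The automorphism group is transitive on vertices and has three orbits on 3-subsets. Under a vertex stabilizer, the permutation module has constituents of degrees $1,21,55$, with multiplicities $3,2,1$.

For $k,m\ge3$, the program of [13, Theorem 21] therefore has $14\cdot12=168$ variables, and twelve blocks of order up to 9. Program (3) has two variables. Besides the nonnegativity constraints, it has three blocks of order 2 and three of order 1.

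Three of the ranges reported in [13, Tables 2 and 3] can also be narrowed. The following proof uses the integrality of the degrees in a single part, and is independent of Theorem 6. Its last case uses a polynomial in the manner of Cameron and Soicher [4].

**Proposition 12.** *The minimum 4-section of the Higman–Sims graph is 756, its minimum 20-section is 980, and its maximum 4-section is at most 1028.*

*Proof.* Sections of weights 756 and 980 are reported in [13, Table 3], so only the bounds need proof. A triangle-free graph on five vertices has at most six edges. Hence every 20-section has weight at least $1100-120=980$.

Let $S$ be a set of 25 vertices that spans $e$ edges. Let $\Gamma(v)$ be the neighbourhood of $v$, and put $d_v=|\Gamma(v)\cap S|$. It suffices to show that $18\le e\le86$.

*Upper bound.* Let $\chi$ be the indicator of $S$, and consider the integer vector $w=A\chi-2\chi-5\cdot\mathbf 1$. The identity $(A+8)(A-2)=6J$ gives $Aw=-8w$. Also $\mathbf 1^{\mathsf T}w=0$, so
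$$\|w\|^2=-10\,w^{\mathsf T}\chi=10(175-2e).$$
This is nonzero by parity. If $w_v\ne0$, then $\sum_{u\in\Gamma(v)}w_u^2\ge8$. In particular $w_{v'}\neq0$ for some neighbour $v'$, and the same estimate holds on $\Gamma(v')$. The two neighbourhoods are disjoint, so $\|w\|^2\ge16$ and $e\le86$.

*Lower bound.* Put $p=\sum_{v\in S}\binom{d_v}2$. The set $S$ contains $2300-23e+p$ independent triples. Counting common neighbours gives
$$\sum_vd_v=550,\qquad\sum_v\binom{d_v}2=6(300-e),\qquad\sum_v\binom{d_v}3=2(2300-23e+p).$$
For
$$g(d)=(13-d)(d-6)(d-7)=-6\tbinom d3+46\tbinom d2-186d+546$$
we obtain $\sum_vg(d_v)=7500-12p$.

Suppose first that all $d_v\le13$. For integers $0\le d\le13$ one has $g(d)\ge0$ and $g(d)+12\binom d2\ge488-128d$. Summing the latter over $S$ gives $7500\ge12200-256e$, so $e\ge19$.

Otherwise $d_v=22-x$ for some $v$ and some $x\le8$. Let $T=S\setminus\Gamma(v)$, so that $|T|=x+3$. For $u\in T\setminus\{v\}$, let $j_u$ count the neighbours of $u$ in the $x$-set $\Gamma(v)\setminus S$. Put $j_v=0$ if $v\in T$. Then $e\ge\sum_{u\in T}(6-j_u)$.

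If $x\le2$, this gives $e\ge(x+3)(6-x)\ge18$. Let $3\le x\le8$. Three vertices of $\Gamma(v)$ have just one common neighbour besides $v$, so $\sum_u\binom{j_u}3\le\binom x3$. Since $3j\le8+\binom j3$ for all integers $j\ge0$, we conclude that
$$e\ge\tfrac13\Big(10(x+3)-\tbinom x3\Big)\ge18.\qquad∎$$

| Problem | Range in [13] | Range now |
|---|---|---|
| min 4-section | 750–756 | 756 |
| min 20-section | 975–980 | 980 |
| max 4-section | 1006–1048 | 1006–1028 |

Table 2: Sections of the Higman–Sims graph. The maximum 4-section remains undetermined.
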